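\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\pmin}{p_{\min,Q}}
\newcommand{\pmax}{p_{\max,Q}}
\newcommand{\pput}[1]{p_{\mathrm{put},\gb}^{(#1)}}

\title{Putinar type Error Bounds over the Hypercube\\
using the Even Terms of the Bernstein Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be a polynomial of degree $m$, to be minimized over $Q:=[0,1]^n$.
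Assuming a conjecture of De Klerk and Laurent, Magron gave explicit degree and
error bounds for the Putinar type relaxations of this problem. We give a short,
self-contained proof of these bounds, with the same constants and without the
conjecture. The Bernstein basis polynomials of even order and even index are
squares, and we discard all the others. After a slight rescaling of the cube,
the remaining terms still approximate $p$, as a coin tossing computation shows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $p$ be a real polynomial of degree at most $m$ in $n$ variables, and let
$Q:=[0,1]^n$. This note is about lower bounds for
\begin{equation}
\label{eq:pop}
\pmin:=\min_{\xb\in Q}p(\xb)\,.
\end{equation}
The maximum of $p$ over $Q$ is written $\pmax$. Lasserre's
hierarchy~\cite{Las01} bounds~\eqref{eq:pop} from below by searching for sums
of squares certificates of increasing degree, and it converges by Putinar's
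Positivstellensatz~\cite{Put93}. The general error estimate of Nie and
Schweighofer~\cite{NS07} contains an unspecified constant. For the hypercube,
Magron~\cite{Mag15} obtained a fully explicit estimate, subject to a conjecture
from~\cite{dKL10}. Our purpose is to prove his theorem in a simpler way, which
also makes it unconditional. Earlier results are quoted for comparison and
credit only: the proof relies on none of them.

\subsection{Preliminaries}

We write $\R_m[\xb]$ for the polynomials of degree at most $m$ in
$\xb=(x_1,\dots,x_n)$, and $\Sigma[\xb]$ for the sums of squares (SOS). With
$g_0:=1$ and $g_i:=x_i(1-x_i)$ for $i=1,\dots,n$, the truncated quadratic
module of $Q$ and the associated lower bound on $\pmin$ are
\[
M_r(\gb):=\Bigl\{\sum_{i=0}^n\sigma_ig_i:\ \sigma_i\in\Sigma[\xb],\
\deg(\sigma_ig_i)\le r\Bigr\},\qquad
\pput{r}:=\sup\{\mu:\ p-\mu\in M_r(\gb)\}\,.
\]
For $k\in\N^n$, let $|k|:=\sum_ik_i$ and $k!:=\prod_ik_i!$. The size of
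$p=\sum_kp_k\xb^k$ is measured by $L(p):=\max_k|p_k|\,k!/|k|!$. By the
multinomial theorem,
\begin{equation}
\label{eq:L}
\sum_{|k|=l}|p_k|\le L(p)\,n^l\qquad(l\in\N)\,.
\end{equation}
The Bernstein basis and the Bernstein approximation of order $d$ are
\[
P_{d,k}(\xb):=\prod_{i=1}^n\binom{d}{k_i}x_i^{k_i}(1-x_i)^{d-k_i},\qquad
B_d(f):=\sum_{k\in\{0,\dots,d\}^n}f\Bigl(\frac kd\Bigr)P_{d,k}\,.
\]
Finally, we use the centered variables $y_i:=2x_i-1$. We let $\|f\|$ be the sum
of the absolute values of the coefficients of $f$ \emph{as a polynomial in
$\yb$}. This norm satisfies $\|f_1f_2\|\le\|f_1\|\,\|f_2\|$ and $\|x_i\|=1$,
and one has $|f|\le\|f\|$ on $Q$.

\subsection{Bounds for Schm\"udgen type representations}

A Schm\"udgen type representation may contain products of the constraints.
Since $B_d(p-\pmin)$ is a nonnegative combination of products of the $x_i$ and
$1-x_i$, it is a representation of this type. De Klerk and
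Laurent~\cite{dKL10} deduced from this an explicit $O(1/r)$ error bound in
degree $r$. Laurent and Slot~\cite{LS23} reached $O(1/r^2)$ with the Jackson
kernel.

These arguments do not apply directly to $M_r(\gb)$. For even $d$, the
polynomial $P_{d,k}$ is a square times $\prod_{i:\,k_i\text{ odd}}g_i$, whereas
each term of a Putinar type representation may contain only one $g_i$.

\subsection{Bounds for Putinar type representations}

To get around this obstacle, De Klerk and Laurent conjectured that
\begin{equation}
\label{eq:conj}
x_1\cdots x_n+\frac1{n(n+2)}\in M_n(\gb)\qquad\text{for all even }n\,.
\end{equation}
(They also expected the constant to be optimal; see Polak~\cite{Pol26} for a
counterexample to optimality.) Magron~\cite{Mag15} uses~\eqref{eq:conj} to
move the terms of $B_d(p-\pmin)$ into the quadratic module one at a time. He
then treats $p-B_d(p)$ through a signed decomposition taken
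from~\cite{dKL10}. We prove the following.

\begin{theorem}
\label{th:main}
Let $m,n\ge1$, $p\in\R_m[\xb]$ and
$C:=\frac32\binom{m+1}{3}n^{m+1}L(p)$.
\begin{enumerate}[label={(\roman*)},itemsep=2pt]
\item If $p$ is positive on $Q$, then $p\in M_r(\gb)$ for
$r=\Bigl\lceil\exp\Bigl(m^3n^{m+1}\dfrac{L(p)}{\pmin}\Bigr)\Bigr\rceil$.
\item For every integer $r\ge2\lceil m/2\rceil$, one has
$\pmin-\pput{r}\le\dfrac{C}{\log_2r}$.
\item For every integer $r\ge2^{(m+1)n}$, one has
$\pmin-\pput{r}\le C\,\dfrac{\log_2r+3}{r-2n}$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{Mag15} consists of (i) and (ii), under the
assumption~\eqref{eq:conj} and with the further term $(\pmax-\pmin)/(r+2)$ on
the right of (ii). Part (iii) is a by-product of our proof.

\begin{remark}
In~\cite{Mag15} the range of (ii) is written $r\ge m$, which adds the single
case where $r=m$ is odd. In that case $M_r(\gb)=M_{m-1}(\gb)$. If $\deg p=m$,
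then $\pput{r}=-\infty$ and no error bound can hold, so this case has to be
excluded there as well. If $\deg p<m$ and $m\ge3$, the bound follows from (ii)
with $m-1$ in place of $m$. For $r=1$ the bound is undefined.
\end{remark}

The idea is to keep only those $P_{d,k}$ for which $d$ and all the $k_i$ are
even. They are squares, so no product of constraints ever appears. For a
univariate Bernstein basis, twice the sum of the even terms is $1+y^d$, which
is close to $1$ except near the endpoints. Replacing $y$ by $\rho y$, with
$\rho$ slightly below $1$, removes this exception.

Table~\ref{tab} lists the unconditional results that followed~\cite{Mag15}.
Their rates match or beat (iii), and we claim no new rate. They require more
machinery, and they are stated beyond a threshold on $r$ or with unspecified
constants, whereas (ii) concerns every order.

The closest of them are those of Gribling, De Klerk and
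Vera~\cite{GdKV25,GdKV26}. We follow their scheme of approximating $p-\pmin$
by an SOS in a coefficient norm and absorbing the difference in the module;
see also~\cite{LN07,dKV24}. Their kernels are analyzed through Chebyshev
expansions, and the kernel of~\cite{GdKV26} has to be normalized by an SOS
approximation of a reciprocal. Neither step is needed here. A slight rescaling
of the cube was used by Baldi and Slot~\cite{BS24}, and the use of Bernstein
approximation comes from~\cite{dKL10,Mag15}. The step that we have not seen in
earlier work on this problem is the restriction to even indices.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{Error of the Putinar type relaxation of degree $r$ over the
hypercube, for fixed $p$}
\label{tab}
\medskip
\begin{tabular}{l|l|p{6.6cm}}
\hline
Reference & Error & Main tools\\
\hline\hline
Magron~\cite{Mag15} & $O(1/\log r)$ &
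Conjecture~\eqref{eq:conj}, decomposition of $p-B_d(p)$ from~\cite{dKL10}\\
Baldi, Slot~\cite{BS24} & $O(1/r)$ &
Effective Schm\"udgen theorem~\cite{LS23}, Markov's inequality\\
Gribling et al.~\cite{GdKV25} & $O(\log r/r)$ &
SOS kernel, Chebyshev expansions\\
Gribling et al.~\cite{GdKV26} & $O(\log^3r/r^2)$ &
Squared Fej\'er kernel, SOS normalization\\
Zhao, Gan~\cite{ZG26} & $O(\log^4r/r^2)$ &
Effective Stengle theorem, analytic SOS (any Archimedean module)\\
Blomenhofer et al.~\cite{BGH26} & $O(1/r^4)$ &
Announced, with a Lean certificate\\
\hline
This note & $O(\log r/r)$ & Even terms of $B_d$\\
\hline
\end{tabular}
\end{table}

\section{Proof of the main result}
\label{sec:proof}

The first lemma is standard; variants appear in~\cite{GdKV25}
and~\cite[Lemma~3.1]{ZG26}.

\begin{lemma}
\label{lem:norm}
If $f\in\R_{2s}[\xb]$, then $\|f\|+f\in M_{2s}(\gb)$.
\end{lemma}

\begin{proof}
Since $1-y_i^2=4g_i$, every monomial $u=y_{i_1}\cdots y_{i_t}$ with $t\le s$
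satisfies
\[
1-u^2=4\sum_{j=1}^t(y_{i_1}\cdots y_{i_{j-1}})^2g_{i_j}\in M_{2s}(\gb)\,.
\]
For two such monomials $u$ and $v$, it follows that
$2(1\pm uv)=(u\pm v)^2+(1-u^2)+(1-v^2)$ lies in $M_{2s}(\gb)$. Finally,
$\|f\|+f$ is a nonnegative combination of polynomials $1\pm uv$.
\end{proof}

Fix an even integer $d\ge m$ and $\rho\in(0,1]$. Put $z_i:=(1+\rho y_i)/2$ and
\[
S(f):=2^n\sum_{k\in\{0,2,\dots,d\}^n}f\Bigl(\frac kd\Bigr)P_{d,k}(\zb)\,,
\qquad\eta:=(1+\rho^{d-m})^n-1\,.
\]
Every $P_{d,k}(\zb)$ in this sum is a square. Hence \emph{$S(f)$ is an SOS of
degree at most $nd$ whenever $f\ge0$ on $Q$}. To see that $S$ is close to the
identity, we use Bernstein's probabilistic reading of his
polynomials~\cite{Ber12} and the usual count of repetitions in sampling with
replacement, as in~\cite{DF80}.

\begin{lemma}
\label{lem:even}
For $|k|\le m$, one has
$\displaystyle\|S(\xb^k)-\xb^k\|\le\eta+\frac{|k|}2(1-\rho)
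+\frac2d\binom{|k|}2$.
\end{lemma}

\begin{proof}
Let $\xb\in Q$, so that $\zb\in Q$. Take an $n\times d$ array of independent
random variables $\xi_{ij}\in\{0,1\}$ with $\E\,\xi_{ij}=z_i$, and set
\[
\bar\xi_i:=\frac1d\sum_{j=1}^d\xi_{ij}\,,\qquad
\chi:=\prod_{i=1}^n\Bigl(1+\prod_{j=1}^d(2\xi_{ij}-1)\Bigr)\,.
\]
As $d$ is even, $\chi$ equals $2^n$ if all row sums are even, and $0$
otherwise. The row sums are independent and binomial, so
$S(f)=\E[\chi f(\bar\xi)]$.

Expand $\bar\xi^{\,k}$ as the average of $d^{|k|}$ products, by choosing one
entry $\xi_{ij}$ from each of its $|k|$ factors $\bar\xi_i$. Consider a product
$\pi$ that involves $h_i$ distinct entries of row $i$, for $i=1,\dots,n$. Since
$\xi_{ij}^2=\xi_{ij}(2\xi_{ij}-1)=\xi_{ij}$ and $\E[2\xi_{ij}-1]=\rho y_i$,
independence gives
\[
\E[\chi\pi]=\zb^hW_h\,,\qquad
W_h:=\prod_{i=1}^n\bigl(1+(\rho y_i)^{d-h_i}\bigr)\,.
\]
Thus $S(\xb^k)$ is the average of these $d^{|k|}$ polynomials, on $Q$ and
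therefore identically. As $\|z_i\|\le1$,
\[
\|\zb^hW_h-\xb^k\|\le\|W_h-1\|+\|\zb^h-\xb^h\|+\|\xb^h-\xb^k\|\,.
\]
The first term is at most $\eta$, because $h_i\le m$. The second is at most
$|k|(1-\rho)/2$: replace one factor at a time and use
$\|z_i-x_i\|=(1-\rho)/2$. The third is at most $2$, and it vanishes unless two
factors chose the same entry. This happens for a fraction at most
$\binom{|k|}2/d$ of the products. Averaging gives the claim.
\end{proof}

The two lemmas combine into an explicit certificate.

\begin{theorem}
\label{th:cert}
Let $p\in\R_m[\xb]$ and $A:=\sum_{k\ne0}|p_k|$. With $d$, $\rho$ and $\eta$ as
above,
\[
\pmin-\pput{nd}\le\varepsilon:=
A\Bigl(2\eta+\frac m2(1-\rho)+\frac2d\binom m2\Bigr)\,.
\]
\end{theorem}

\begin{proof}
The polynomial $q:=p-\pmin$ is nonnegative on $Q$, and its constant term
$p(0)-\pmin$ lies in $[0,A]$. Summing Lemma~\ref{lem:even} over the monomials
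of $q$ gives $\|q-S(q)\|\le\varepsilon$, where the constant term contributes
at most $A\eta$. In the decomposition
\[
q+\varepsilon=S(q)+\bigl(\varepsilon+q-S(q)\bigr)\,,
\]
the first summand is an SOS of degree at most $nd$, and the second lies in
$M_{nd}(\gb)$ by Lemma~\ref{lem:norm}.
\end{proof}

Low orders and the univariate case need no approximation. Part (b) below is a
form of the classical Markov--Luk\'acs theorem.

\begin{lemma}
\label{lem:low}
Let $p\in\R_m[\xb]$ and $r\ge2\lceil m/2\rceil$. Then
\begin{enumerate}[label={(\alph*)},noitemsep,topsep=2pt]
\item $\pmin-\pput{r}\le\frac12\binom m2n^mL(p)$;
\item $\pput{r}=\pmin$ if $n=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $p=c+a+f$, where $c$, $a$ and $f$ collect the terms of degree $0$,
$1$ and at least $2$ in $\yb$. Lemma~\ref{lem:norm} gives
$\pput{r}\ge c-\|a\|-\|f\|$. Evaluating $p$ at a vertex where $a=-\|a\|$ gives
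$\pmin\le c-\|a\|+\|f\|$. So the error is at most $2\|f\|$.

For $|k|=l\ge1$, the terms of degree at least $2$ in
$\xb^k=2^{-l}\prod_i(1+y_i)^{k_i}$ have total norm
$1-(l+1)2^{-l}\le(l-1)/4$. By~\eqref{eq:L}, we obtain
$\|f\|\le L(p)\sum_{l=1}^mn^l(l-1)/4\le\frac14\binom m2n^mL(p)$.

(b) Over $\R$, the polynomial $p-\pmin$ factors into SOS quadratics and affine
functions that are nonnegative on $[0,1]$. Pair up the affine factors, adding a
factor $1$ if needed. The product of each pair is a nonnegative combination of
$x_1^2$, $g_1$ and $(1-x_1)^2$. Thus $p-\pmin$ is a product of
$\lceil m/2\rceil$ elements of $M_2(\gb)$. It lies in $M_r(\gb)$, because
$g_1^2$ is a square.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
It remains to choose $d$ and $\rho$. Put $\lambda:=\log_2r$, and note that
\[
C=(m+1)\,n\cdot\tfrac12\tbinom m2n^mL(p)\,.
\]
Lemma~\ref{lem:low} gives (ii) when $\lambda\le(m+1)n$, and it shows that the
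error is zero when $m=1$ or $n=1$. For (ii) and (iii) we may therefore assume
that $m,n\ge2$ and $\lambda\ge(m+1)n\ge6$.

Let $d$ be the largest even integer with $nd\le r$, and let
$\rho:=1-\lambda/d$. Since $2^\lambda\ge\lambda(\lambda+4)$ for $\lambda\ge6$,
\begin{equation}
\label{eq:d}
nd\ge r-2n\ge2^\lambda-\lambda\ge\lambda(\lambda+3)\,.
\end{equation}
In particular $d\ge(m+1)(\lambda+3)$, so that $\rho\in(0,1)$ and $d\ge9m$.
Also $e^{8\lambda/9}\ge3\cdot2^\lambda$ for $\lambda\ge6$, because
$e^{16/3}>192$ and $e^{8/9}>2$. Hence
\[
\rho^{d-m}\le e^{-8\lambda/9}\le\frac1{3r}\le\frac1{3nd}\,,
\qquad\text{and so}\qquad
\eta\le e^{1/(3d)}-1\le\frac1{2d}\,.
\]
By~\eqref{eq:L} and $n\ge2$, we have
$A\le L(p)(n+\dots+n^m)\le\frac{m+1}2n^mL(p)$, that is, $\binom m2A\le C/n$.
Theorem~\ref{th:cert} and~\eqref{eq:d} now give
\[
\pmin-\pput{r}
\le\frac Ad\Bigl(1+\frac m2\lambda+2\binom m2\Bigr)
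\le\binom m2A\,\frac{\lambda+3}d
\le C\,\frac{\lambda+3}{r-2n}
\le\frac C\lambda\,,
\]
which proves (iii) and (ii).

For (i), let $r$ be as in the statement. Since $0<\pmin\le p(0)\le L(p)$, we
have $r\ge e^m\ge m+1$, so (ii) applies. Moreover
$C\le\frac14m^3n^{m+1}L(p)$ and $\log_2r\ge\ln r\ge m^3n^{m+1}L(p)/\pmin$.
Therefore $\pput{r}\ge\frac34\pmin>0$. So $p-\mu\in M_r(\gb)$ for some
$\mu>0$, and hence $p\in M_r(\gb)$.\qed

\end{document}
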